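\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\top}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\defeq}{\triangleq}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\re}{\operatorname{Re}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{A Short Stability Proof for Distributed Policy Evaluation
Under Multiple Behavior Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the diffusion gradient-temporal-difference
algorithm of Valcarcel Macua, Chen, Zazo and Sayed converges in the mean for
small constant step-sizes. An unstable eigenvector of the network would be
nearly the same at all agents, and averaging it would contradict the stability
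of the centralized problem. The argument uses no Jordan form, Lyapunov function
or eigenvalue perturbation theorem. It covers every primitive left-stochastic
combination matrix, allows every agent to be unstable in isolation, and gives a
step-size bound in closed form. Applied to pairs of agents, it proves
mean-square stability without discarding higher-order terms. Applied to the
fixed point, it bounds the bias explicitly.
\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that several agents explore separate copies of one
Markov decision process. Each follows its own behavior policy, and all want to
evaluate the same target policy. An agent may see too few states to do so alone,
but it can exchange estimates with its neighbors. For this problem, Valcarcel
Macua, Chen, Zazo and Sayed \cite{Macua} combined the
gradient-temporal-difference (GTD) update of \cite{Sutton} with a diffusion step.
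Their main result, \cite[Theorem 1]{Macua}, states that the mean error converges
for all constant step-sizes below a threshold determined by the data. Their
results on mean-square stability and bias, \cite[Theorems 2 and 3]{Macua}, rest
on it.

The difficulty is that the local coefficient matrices are nonsymmetric and may
all be singular, so the local updates need not be contractions. Stability must
come from the average of these matrices. The proof in \cite{Macua} puts both
this average and the combination matrix in Jordan form, rescales by a similarity
with three free parameters, and tunes the parameters until two families of
Gerschgorin disks fit inside the unit circle.

We work with a single eigenvector, in the original coordinates. Let $\mu$ be the
step-size, and suppose the network has an eigenvalue $\lambda$ with
$|\lambda|\ge1$. Mixing forces the blocks of its eigenvector to agree up to
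$O(\mu)$. Their average is then an approximate eigenvector of the averaged
coefficient matrix, with approximate eigenvalue $(1-\lambda)/\mu$. The real part
of this number is at most $O(\mu)$, whereas the spectrum of the averaged matrix
lies in the open right half-plane. For small $\mu$ this is a contradiction.

In Section \ref{sec:analysis} we obtain all three theorems of \cite{Macua} in
this way. Apart from elementary linear algebra, the only result we import is the
geometric convergence of the powers of a primitive stochastic matrix.

\subsection{Related works}

The shortest alternative we know is to invoke the first-order perturbation
theorem for a semisimple eigenvalue. It is used for consensus in \cite{Cai} and
for temporal-difference learning in \cite{Hu}; see \cite{Guo} for the
decentralized case. That theorem would give stability here for sufficiently small
$\mu$. However, it contains the step from the network to the averaged matrix,
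which is what has to be proved, and it supplies no threshold. Our argument is a
direct, quantitative substitute for it.

Another line of work bounds the average error and the disagreement through
coupled recursions, usually in specially constructed norms. Examples are
\cite{Sayed,Chen} for diffusion, and \cite{Lin,Yang} for stochastic approximation
and temporal-difference learning on directed graphs. These longer analyses also
give transient bounds, which we do not pursue. For agents with different behavior
policies, \cite{Cassano} proves linear convergence of a variance-reduced method
on finite data, and \cite{Stankovic} proves weak convergence of methods with
eligibility traces.

Several of our ingredients are known. The Perron-weighted centroid is standard
\cite{Sayed,Chen}, as is bounding disagreement by unrolling the combination step
\cite{Nedic}. For $\lambda=1$ and a symmetric combination matrix, the two
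identities behind Lemma \ref{lem:mix} appear in \cite[Sec.~3]{Versini}, where
they give the bias for strongly convex local costs. We use them for all
$|\lambda|\ge1$, so that they also give stability. Our stability margin is the
distance to instability of \cite{VanLoan}. The calculation for the averaged
saddle-point matrix is the classical one behind \cite[Theorem 3.6]{Benzi}, and
the determinant that locates the end of the stability interval comes from
\cite{Fu,Saydy}. Second moments are treated through Kronecker squares in, e.g.,
\cite{Macua,Cai,Hu,Zhao}.

\subsection{Notation}

Random quantities are set in boldface, except that $\one$ is the all-ones vector.
We write $\cdot^\T$ for the transpose, $\cdot^*$ for the conjugate transpose,
$\rho(\cdot)$ for the spectral radius, and $\|\cdot\|$ for the Euclidean norm and
its induced matrix norm. A block vector $z=\col\{z_1,\ldots,z_N\}$ has norm
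$\|z\|_\infty\defeq\max_k\|z_k\|$. A matrix $Y$ is \emph{stable} if $\rho(Y)<1$,
and \emph{positive stable} if all its eigenvalues have positive real part. Recall
that the eigenvalues of $Y\otimes Y$ and of $Y\otimes I+I\otimes Y$ are,
respectively, the pairwise products and sums of those of $Y$.

\section{Bellman Equation and Value Functions}

We use the model of \cite{Macua}. The decision process has $S$ states, finitely
many actions, transition kernel $\mc P(s'|s,a)$, reward $r(s,a,s')$ and discount
factor $\gamma\in(0,1)$. The target policy $\pi$ induces a transition matrix
$P^\pi$ and a vector $r^\pi$ of expected rewards. Its value vector solves
$(I-\gamma P^\pi)v^\pi=r^\pi$.

The agents approximate $v^\pi$ by $Xw$, where $X\in\mathbb R^{S\times M}$ has
full column rank and its row $x_s^\T$ holds the features of state $s$. For a
positive diagonal weighting matrix $D$, the parameter $w$ is chosen to solve the
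projected Bellman equation
\begin{equation}\label{eq:bellman}
X^\T D(I-\gamma P^\pi)Xw=X^\T Dr^\pi .
\end{equation}

\section{Multi-Agent Learning}

There are $N$ agents. Agent $k$ follows a policy $\phi_k$ with stationary state
distribution $d^{\phi_k}$, and we set $D_k\defeq\diag\{d^{\phi_k}\}$. It gives
weight $c_{lk}\ge0$ to the estimate of agent $l$. The matrix $C=[c_{lk}]$ is
left-stochastic ($\one^\T C=\one^\T$) and primitive (some power of it has only
positive entries). By the Perron--Frobenius theorem \cite[Sec.~8.5]{Horn}, there
is a vector $p$ with positive entries such that
\begin{equation}\label{eq:perron}
Cp=p,\qquad \one^\T p=1,\qquad
C^j\to p\one^\T\ \text{ at a geometric rate.}
\end{equation}
The \emph{centroid} of a block vector $z$ is $\bar z\defeq\sum_kp_kz_k$.

Agent $k$ stores $\bm\alpha_{k,i}=\col\{\bm\theta_{k,i},\bm w_{k,i}\}
\in\mathbb R^{2M}$, where $\bm\theta_{k,i}$ is an auxiliary variable. From its
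transition $(\bm s,\bm a,\bm s')$ at time $i$, it computes $\bm x=x_{\bm s}$,
$\bm\delta=x_{\bm s}-\gamma x_{\bm s'}$, the importance weight
$\bm\xi=\pi(\bm a|\bm s)/\phi_k(\bm a|\bm s)$, and
\begin{equation}
\bm G_{k,i+1}\defeq\bm\xi
\begin{bmatrix}\eta\,\bm x\bm x^\T&\eta\,\bm x\bm\delta^\T\\
-\bm\delta\bm x^\T&0\end{bmatrix},
\qquad
\bm g_{k,i+1}\defeq\bm\xi
\begin{bmatrix}-\eta\,r(\bm s,\bm a,\bm s')\,\bm x\\0\end{bmatrix},
\end{equation}
where $\eta>0$ is an arbitrary fixed step-size ratio. Diffusion GTD is the
recursion
\begin{equation}\label{eq:algorithm}
\bm\alpha_{k,i+1}=\sum_{l=1}^Nc_{lk}
\big[\bm\alpha_{l,i}-\mu(\bm G_{l,i+1}\bm\alpha_{l,i}+\bm g_{l,i+1})\big].
\end{equation}

\section{Performance Analysis}\label{sec:analysis}

We first fix the data model and the point that the network should approach. We
then treat the mean, the second moments and the bias.

\subsection{Data model}

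The pooled experience of the agents is described by
\begin{equation}
D\defeq\sum_kp_kD_k,\qquad H\defeq X^\T DX,\qquad
B\defeq X^\T D(I-\gamma P^\pi)X .
\end{equation}

\begin{assumption}\label{as:iid}
Agent $k$ samples $\bm s\sim d^{\phi_k}$, $\bm a\sim\phi_k(\cdot|\bm s)$ and
$\bm s'\sim\mc P(\cdot|\bm s,\bm a)$, with $\phi_k(a|s)>0$ whenever
$d^{\phi_k}(s)\pi(a|s)>0$. The samples of the network are i.i.d.\ over time. The
initial estimates are independent of them and have finite second moments.
\end{assumption}

\begin{assumption}\label{as:cover}
For each state $s$, some agent has $d^{\phi_k}(s)>0$. Hence $D$ and $H$ are
positive definite.
\end{assumption}

\begin{assumption}\label{as:B}
The matrix $B$ is nonsingular.
\end{assumption}

The samples take finitely many values, so all their moments exist. The weight
$\bm\xi$ turns an expectation under $\phi_k$ into one under $\pi$, which gives
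\begin{equation}
G_k\defeq\E\bm G_{k,i}=
\begin{bmatrix}\eta X^\T D_kX&\eta X^\T D_k(I-\gamma P^\pi)X\\
-X^\T(I-\gamma P^\pi)^\T D_kX&0\end{bmatrix}
\end{equation}
and $g_k\defeq\E\bm g_{k,i}=\col\{-\eta X^\T D_kr^\pi,0\}$. The averaged
coefficient matrix is therefore
\begin{equation}\label{eq:Gbar}
\bar G\defeq\sum_kp_kG_k=
\begin{bmatrix}\eta H&\eta B\\-B^\T&0\end{bmatrix}.
\end{equation}

\subsection{Existence and uniqueness of solution}

Assumption \ref{as:B} says that \eqref{eq:bellman} has a unique solution
$w^o=B^{-1}X^\T Dr^\pi$. With $\alpha^o\defeq\col\{0,w^o\}$, the local residuals
$b_k\defeq G_k\alpha^o+g_k$ satisfy
\begin{equation}\label{eq:bbar}
\bar b=\col\{\eta(Bw^o-X^\T Dr^\pi),\,0\}=0 .
\end{equation}

Reference \cite{Macua} also relies on the nonsingularity of $B$, both to define
$w^o$ and to prove its Theorem~1, but infers it from the ranks of the factors of
$B$. We list it as an assumption because that inference can fail. Take two
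states, two actions, and let action $a$ lead to state $a$. Let all agents choose
actions uniformly, and let $\pi$ choose action $2$ with probability $5/6$. For
$X=[1\ \ 2]^\T$ and $\gamma=10/11$,
\[
B=\tfrac12\big(1-\tfrac53\big)+\tfrac12\cdot2\,\big(2-\tfrac53\big)=0 .
\]
Every $G_k$ then annihilates $\col\{0,1\}$, and the mean recursion below has the
eigenvalue $1$ for every $\mu$. Thus no proof can dispense with
Assumption~\ref{as:B}.

\subsection{Error recursion}

Let $\tilde{\bm\alpha}_i$ and $\bm n_i$ have blocks $\alpha^o-\bm\alpha_{k,i}$
and $\bm G_{k,i}\alpha^o+\bm g_{k,i}$, respectively. Put
$\mc C\defeq C\otimes I$ and
$\bm{\mc R}_i\defeq\diag\{\bm G_{1,i},\ldots,\bm G_{N,i}\}$. Then
\eqref{eq:algorithm} reads
\begin{equation}\label{eq:error}
\tilde{\bm\alpha}_{i+1}=\bm{\mc B}_{i+1}\tilde{\bm\alpha}_i
+\mu\,\mc C^\T\bm n_{i+1},
\qquad \bm{\mc B}_i\defeq\mc C^\T(I-\mu\bm{\mc R}_i).
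\end{equation}
The pair $(\bm{\mc B}_{i+1},\bm n_{i+1})$ is independent of
$\tilde{\bm\alpha}_i$. Writing $\mc R\defeq\diag\{G_1,\ldots,G_N\}$, we get
\begin{equation}\label{eq:mean}
\E\tilde{\bm\alpha}_{i+1}=\mc B_\mu\,\E\tilde{\bm\alpha}_i+\mu\,\mc C^\T b,
\qquad \mc B_\mu\defeq\mc C^\T(I-\mu\mc R).
\end{equation}
Only Theorem \ref{thm:bias} uses \eqref{eq:bbar}. Theorems \ref{thm:mean} and
\ref{thm:ms} hold with any fixed vector in place of $\alpha^o$, such as the
solution for weights other than $p$.

\subsection{Convergence in the mean}

Our step-size bound involves the size of the local matrices, the mixing time of
the network, and the stability margin of $\bar G$:
\begin{equation}\label{eq:constants}
L\defeq\max_k\|G_k\|,\quad
\kappa\defeq\sum_{j=1}^\infty\max_k\sum_{l=1}^N\big|[C^j]_{lk}-p_l\big|,\quad
\sigma\defeq\min_{\substack{\re\nu\le0\\ \|u\|=1}}\|(\bar G-\nu I)u\|,
\end{equation}
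where $\nu$ and $u$ are complex. By \eqref{eq:perron}, $\kappa$ is finite. The
minimum is attained because $\|(\bar G-\nu I)u\|\ge|\nu|-L$. Hence $\sigma>0$
exactly when $\bar G$ is positive stable. Taking $\nu=0$ shows that
$\sigma\le L$.

\begin{theorem}[Mean convergence]\label{thm:mean}
Under Assumptions \ref{as:iid}--\ref{as:B}, we have $\sigma>0$, and $\mc B_\mu$
is stable whenever
\begin{equation}\label{eq:threshold}
\boxed{\;0<\mu<\mu^o\defeq\frac{\sigma}{2(1+\kappa)L^2}\;}
\end{equation}
The largest interval of the form $(0,\mu^\star)$ on which $\mc B_\mu$ is stable
ends at the smallest positive root $\mu^\star\ge\mu^o$ of the polynomial
$q(\mu)\defeq\det(I-\mc B_\mu\otimes\mc B_\mu)$, with $\mu^\star=\infty$ if there
is none. Throughout this interval, and from any initial condition,
\begin{equation}\label{eq:limit}
\lim_{i\to\infty}\E\tilde{\bm\alpha}_i=\tilde\alpha_\infty
\defeq\mu\,(I-\mc B_\mu)^{-1}\mc C^\T b .
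\end{equation}
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix \ref{app:mean}.
\end{IEEEproof}

The threshold in \cite[App.~A]{Macua} is a different expression, which depends on
Jordan bases and tuning parameters. We do not rederive it: since $\mu^\star$ is
maximal, Theorem \ref{thm:mean} covers every step-size admitted by that or any
other valid threshold. We do not claim that the closed form $\mu^o$ always exceeds
the one in \cite{Macua}, although it can be much larger. For example, if $N\ge2$
and $C=(1-t)I+t\,p\one^\T$ with $0<t<1$, then $1+\kappa\le2/t$ and
$\mu^o\ge\sigma t/(4L^2)$, while the threshold of \cite{Macua} is below $t^2$.

\subsection{Mean-square stability}

The second moments are governed by
$\mc F\defeq\E[\bm{\mc B}_i\otimes\bm{\mc B}_i]^\T$. In particular, the variance
recursion of \cite{Macua} is block triangular, with the companion matrix of
$\mc F$ and the matrix $\mc B_\mu$ on its diagonal. It is therefore stable exactly
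when $\mc F$ and $\mc B_\mu$ are. In \cite{Macua}, a term of order $\mu^2$ is
dropped from $\mc F$ before its stability is checked. We can keep that term,
because $\mc F^\T$ is itself the mean matrix of a diffusion network whose nodes
are pairs of agents.

\begin{theorem}[Mean-square stability]\label{thm:ms}
Under Assumptions \ref{as:iid}--\ref{as:B}, there is
$\mu^o_{\rm MS}\in(0,\mu^o]$ such that, for $0<\mu<\mu^o_{\rm MS}$, both
$\mc B_\mu$ and $\mc F$ are stable and all second moments of
$\tilde{\bm\alpha}_i$ converge.
\end{theorem}
\begin{IEEEproof}
Block $(k,m)$ of $\bm{\mc B}_i$ is $c_{mk}(I-\mu\bm G_{m,i})$. Group the
coordinates of $z\otimes z'$ into the blocks $z_k\otimes z'_l$. After this
permutation, block $((k,l),(m,n))$ of $\mc F^\T$ is
$c_{mk}c_{nl}(I-\mu G_{mn}(\mu))$, where
\[
G_{mn}(\mu)\defeq G_m\otimes I+I\otimes G_n
-\mu\,\E[\bm G_{m,i}\otimes\bm G_{n,i}] .
\]
So $\mc F^\T$ has the form of $\mc B_\mu$, with local matrices $G_{mn}(\mu)$ and
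combination matrix $C\otimes C$. The latter is primitive and left-stochastic, with
Perron vector $p\otimes p$. The average
\[
\sum_{m,n}p_mp_nG_{mn}(0)=\bar G\otimes I+I\otimes\bar G
\]
is positive stable because $\bar G$ is.

Let $h(\mu)$ be the bound in \eqref{eq:threshold}, computed for $C\otimes C$ and
$\{G_{mn}(\mu)\}$. Both $L$ and $\sigma$ are Lipschitz functions of the local
matrices, so $h$ is continuous at $0$, and $h(0)>0$. Hence $\mu<h(\mu)$ for all
small $\mu>0$. For each such $\mu$, Lemma \ref{lem:stable} in Appendix
\ref{app:mean}, which allows arbitrary local matrices, shows that $\mc F$ is
stable.

Finally, by \eqref{eq:error} and independence,
$m_i\defeq\E[\tilde{\bm\alpha}_i\otimes\tilde{\bm\alpha}_i]$ satisfies
$m_{i+1}=\mc F^\T m_i+f(\E\tilde{\bm\alpha}_i)$ for a fixed affine map $f$. The
input of this stable recursion converges by Theorem \ref{thm:mean}, so $m_i$
converges to $(I-\mc F^\T)^{-1}f(\tilde\alpha_\infty)$.
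\end{IEEEproof}

\subsection{Bias analysis}

The limit $\tilde\alpha_\infty$ solves the eigenvector equation for $\lambda=1$
with a forcing term whose centroid is zero. The estimate that excludes unstable
eigenvectors therefore bounds it as well.

\begin{theorem}[Bias at small step-size]\label{thm:bias}
Under Assumptions \ref{as:iid}--\ref{as:B}, for $0<\mu<\mu^o$,
\begin{equation}\label{eq:bias}
\boxed{\;\|\tilde\alpha_\infty\|_\infty\le
\frac{\mu}{\mu^o-\mu}\cdot\frac{\|b\|_\infty}{L}\;}
\end{equation}
In particular, $\tilde\alpha_\infty=O(\mu)$ as $\mu\to0$.
\end{theorem}
\begin{IEEEproof}
The proof is in Appendix \ref{app:bias}.
\end{IEEEproof}

If all agents have the same state distribution, then $b_k=\bar b=0$ for every
$k$, and the bias vanishes.

\section{Conclusion}

The mean stability of diffusion GTD follows from averaging one eigenvector over
the network. The same estimate gives exact mean-square stability and an explicit
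bound on the bias. The structure of GTD is needed only to show that $\bar G$ is
positive stable, so the argument applies to any linear diffusion recursion with
that property and bounded i.i.d.\ data. As in \cite{Macua}, Markovian sampling
lies outside the analysis.

\appendices

\section{Proof of Theorem \ref{thm:mean}}\label{app:mean}

In the two lemmas, $C$ is any primitive left-stochastic matrix, vectors may be
complex, and the blocks may have any common size.

\begin{lemma}\label{lem:mix}
If $\lambda z=\mc C^\T(z-\mu y)$ with $|\lambda|\ge1$ and $\mu>0$, then
\[
(1-\lambda)\bar z=\mu\bar y
\qquad\text{and}\qquad
\max_k\|z_k-\bar z\|\le\mu\kappa\|y\|_\infty .
\]
\end{lemma}
\begin{IEEEproof}
Since $Cp=p$, multiplication by $\mc C^\T$ preserves centroids. This gives the
first claim. Substituting the hypothesis into itself gives, for every $n\ge1$,
\[
z=\lambda^{-n}(\mc C^\T)^nz-\mu\sum_{j=1}^n\lambda^{-j}(\mc C^\T)^jy .
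\]
Take block $k$, subtract the centroid, and let $n\to\infty$. The contribution of
the first term vanishes by \eqref{eq:perron}, leaving
\[
z_k-\bar z=-\mu\sum_{j=1}^\infty\lambda^{-j}
\sum_{l=1}^N\big([C^j]_{lk}-p_l\big)y_l .
\]
The second claim follows from the triangle inequality.
\end{IEEEproof}

\begin{lemma}\label{lem:stable}
Let $G_1,\ldots,G_N$ be any square matrices such that $\bar G=\sum_kp_kG_k$ is
positive stable, and define $\mu^o$ by \eqref{eq:constants}--\eqref{eq:threshold}.
Then $\mc B_\mu=\mc C^\T(I-\mu\mc R)$ is stable for $0<\mu<\mu^o$.
\end{lemma}
\begin{IEEEproof}
Suppose $\mc B_\mu z=\lambda z$ with $|\lambda|\ge1$ and $\|z\|_\infty=1$, and
write $\lambda=1-\mu\nu$. Lemma \ref{lem:mix} with $y=\mc Rz$ gives
\[
\nu\bar z=\sum_kp_kG_kz_k,\qquad
\max_k\|z_k-\bar z\|\le\mu\kappa L\le\tfrac12 ,
\]
where the last step uses $\mu<\mu^o$ and $\sigma\le L$. Some block of $z$ has norm
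one, so $\|\bar z\|\ge\frac12$. It follows that $|\nu|\le2L$ and
\[
\|(\bar G-\nu I)\bar z\|=\Big\|\sum_kp_kG_k(\bar z-z_k)\Big\|
\le\mu\kappa L^2\le2\mu\kappa L^2\|\bar z\| .
\]
Expanding $|1-\mu\nu|^2\ge1$ gives $\re\nu\le\mu|\nu|^2/2\le2\mu L^2$. Thus
$\nu-2\mu L^2$ has nonpositive real part, and the definition of $\sigma$ yields
\[
\sigma\|\bar z\|\le\|(\bar G-\nu I)\bar z+2\mu L^2\bar z\|
\le2\mu(1+\kappa)L^2\|\bar z\| .
\]
This contradicts $\mu<\mu^o$.
\end{IEEEproof}

\emph{Stability for $\mu<\mu^o$.} By Lemma \ref{lem:stable}, it suffices to show
that the matrix \eqref{eq:Gbar} is positive stable. Let $\col\{\theta,w\}\ne0$ be
an eigenvector with eigenvalue $\nu$:
\[
\eta H\theta+\eta Bw=\nu\theta,\qquad -B^\T\theta=\nu w .
\]
Here $\theta\ne0$, since otherwise $Bw=0$ and $w=0$. Multiply the first equation
by $\theta^*$ and the second by $\eta w^*$, add, and take real parts. The terms
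containing $B$ cancel, so
\[
(\|\theta\|^2+\eta\|w\|^2)\re\nu=\eta\,\theta^*H\theta>0 .
\]

\emph{The largest interval.} If $q(\mu)=0$, then two eigenvalues of $\mc B_\mu$,
possibly equal, have product one, so $\mc B_\mu$ is not stable. Hence $q$ has no
root in $(0,\mu^o)$, and stability fails at $\mu^\star$ if $\mu^\star$ is finite.
Conversely, suppose $\rho(\mc B_\mu)\ge1$ for some $\mu>0$. By continuity,
$\rho(\mc B_{\mu'})=1$ for some $\mu'\in(0,\mu]$. The real matrix $\mc B_{\mu'}$
then has eigenvalues $\lambda$ and $\lambda^*$ with product one. Thus
$q(\mu')=0$ and $\mu\ge\mu^\star$.

\emph{The limit.} When $\mc B_\mu$ is stable, \eqref{eq:mean} converges to its
unique fixed point, which is \eqref{eq:limit}.\hfill\IEEEQED

\section{Proof of Theorem \ref{thm:bias}}\label{app:bias}

The fixed point $z=\tilde\alpha_\infty$ satisfies $z=\mc C^\T(z-\mu y)$ with
$y=\mc Rz-b$. Lemma \ref{lem:mix} with $\lambda=1$ gives
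\[
\bar y=0,\qquad
e\defeq\max_k\|z_k-\bar z\|\le\mu\kappa\big(L\|z\|_\infty+\|b\|_\infty\big).
\]
Since $\bar b=0$, the first relation says that $\sum_kp_kG_kz_k=0$. Therefore
\[
\sigma\|\bar z\|\le\|\bar G\bar z\|
=\Big\|\sum_kp_kG_k(\bar z-z_k)\Big\|\le Le .
\]
Using $\sigma\le L$, we obtain
\[
\|z\|_\infty\le\|\bar z\|+e\le\frac{2L}{\sigma}\,e
\le\frac{\mu}{\mu^o}\Big(\|z\|_\infty+\frac{\|b\|_\infty}{L}\Big),
\]
which rearranges to \eqref{eq:bias}.\hfill\IEEEQED

\end{document}
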